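\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Control of Storage Networks: Minimax Regret Bounds and a
Fractional Resolvent Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the regret of online control depends on the storage network being
controlled. The network is known, any available stock may be withdrawn, and an
oblivious adversary chooses arrivals $0\le w_t\le\bar w$ and $L$-Lipschitz
costs, which are revealed in full after each action. For every stable
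column-substochastic network $x_{t+1}=Ax_t-u_t+w_t$, the minimax regret against
a worst-case class of $N$ causal policies is
$\Theta\bigl(L\sqrt{T\log N}\;\one^\top A(I-A)^{-3/2}\bar w\bigr)$, with
universal constants, once $T$ exceeds a constant times $\tau\log N$, where
$\tau$ is the retention time. For every network with routing and downward-closed
capacity constraints, we determine the minimax regret within a factor
$O(\log T)$ in terms of a flow-over-time problem; here the costs may be
nonconvex. For the linear networks above and convex costs, a polynomial-time
controller competes with all feasible linear time-invariant policies and is
optimal within a factor $O(\log 2\tau)$ when $T\ge6\tau$. The bounds for $N$
policies rest on an experts algorithm whose switches cluster in time. One version
has optimal-order regret while, for all $m$ at once, only
$O(\sqrt{mT\log N}\log T)$ rounds in expectation fall within $m$ steps after a
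switch.
\end{abstract}

\begin{IEEEkeywords}
Online control, storage networks, queueing networks, positive systems, minimax
regret, switching costs.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation and Problem Setting}
\IEEEPARstart{S}{torage} units seldom operate alone. Reservoirs drain into one
another, batteries exchange energy, and packets pass through several queues. Some
of the resource in such a network leaves at once and some remains for a long
time, so a single decision has consequences on many time scales.

Asgari and Neely \cite{asgari2026sdac} formulated adversarial online control of
one storage unit with retention coefficient $\alpha$. They introduced simplex
disturbance-action control (SDAC) policies and obtained regret of order
$\sqrt T$ against them. Asgari \cite{asgari2026cumulative} then showed that the
sharp long-horizon rate is $(1-\alpha)^{-3/2}\sqrt T$ for $\alpha\ge1/2$.
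Cross-coupled storage was left open in \cite{asgari2026sdac}.

A network has no single retention coefficient. Using the slowest mode in its
place can overstate the regret by an arbitrarily large factor. We therefore look
for the quantity that governs the regret of each individual network. We also
allow nonlinear benchmarks, since networks are usually operated by threshold,
priority, or backpressure rules.

\subsection{Model and Information Pattern}
In each round a nonnegative matrix $A$ moves and dissipates the stock. The
controller then keeps, forwards, or withdraws what is available at each node.
Keeping and forwarding may be subject to hard capacity constraints. Withdrawal
may be costly but is always allowed. The arrival and the cost function of the
round are announced afterwards. Without forwarding or capacities, the model is
\[
x_{t+1}=Ax_t-u_t+w_t,\qquad 0\le u_t\le Ax_t,
\]
which is the nondiagonal system of \cite{asgari2026sdac}.
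Section~\ref{sec:model} gives the details.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A fractional resolvent law.}
For every stable column-substochastic $A$ in the system above, the minimax regret
against a worst-case class of $N$ policies is, up to universal constants,
\[
L\sqrt{T\log N}\;\one^\top A(I-A)^{-3/2}\bar w
\]
whenever $T\ge10^4\tau\log N$, where $\tau$ is the largest column sum of
$(I-A)^{-1}$ (Theorem~\ref{thm:resolvent}). The main difficulty is the lower
bound. It must collect regret from all time scales at once, in a network that
the adversary does not get to design.

\item \textbf{Routing and capacities.}
For every network in our model and all $T,N\ge2$, we give upper and lower bounds
within a factor $O(\log T)$ of each other, for Lipschitz costs that need not be
convex (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The bounds depend only on
how much stock the network can carry through an interruption of arrivals. The
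controller is feasible at every time and needs no spare capacity.

\item \textbf{Clustered switching.}
We give an experts algorithm with regret $O(\sqrt{T\log N})$ for bounded
oblivious losses, whose switches are sparse on all time scales simultaneously
(Theorem~\ref{thm:cluster}). It yields a controller that adapts, up to a factor
$O(\log T)$, to the holding times that the benchmark policies actually use.

\item \textbf{Linear policies.}
For the system above and convex costs, a polynomial-time controller attains the
resolvent bound, without the factor $\sqrt{\log N}$, against the full network
analogue of SDAC (Theorem~\ref{thm:linear}). For this class our lower bound is
smaller by a factor $O(\log2\tau)$ (Corollary~\ref{cor:linear-lower}).
\end{itemize}

\subsection{Related Work}

\paragraph{Storage control}
The closest papers are \cite{asgari2026sdac,asgari2026cumulative}. Their regret
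theorems concern one uncapacitated unit, convex costs, and linear benchmarks.
The proof of Theorem~\ref{thm:lower} carries the recharge, holding, and reward
phases of \cite{asgari2026cumulative} over to networks. That construction
exploits one time scale, so Theorem~\ref{thm:resolvent} needs a different
argument.

\paragraph{Online control}
Agarwal et al.\ \cite{agarwal2019} compete with stable linear policies under
adversarial disturbances. Li et al.\ \cite{li2021} add affine constraints under a
strict feasibility assumption, and Golowich et al.\ \cite{golowich2024} treat
dynamics on the simplex. Emek et al.\ \cite{emek2020} and Xu \cite{xu2026} compete
with general policies by simulating them and charging for each change of target.
Xu obtains $O(\sqrt{T\log N})$ regret for unconstrained linear systems, and proves
a converse up to a system-dependent factor. We also simulate the benchmark
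policies. Our subject is the dependence on the system, for which a fixed charge
per switch can lose a polynomial factor (Remark~\ref{rem:separation}).

\paragraph{Memory and switching costs}
Losses with memory are commonly handled by limiting the movement of the learner
\cite{merhav2002,anava2015}. Kumar et al.\ \cite{kumar2023} give bounds in terms
of an effective memory capacity that are tight in the worst case. Optimal regret
with $O(\sqrt{T\log N})$ switches is attained in
\cite{kalai2005,geulen2010,devroye2013,altschuler2018}. That count bounds the
number of rounds within $m$ steps after a switch by $O(m\sqrt{T\log N})$.
Theorem~\ref{thm:cluster} replaces $m$ by $\sqrt m\log T$.

\paragraph{Queueing networks}
Max-weight and drift-plus-penalty methods
\cite{tassiulas1992,neely2010} provide stability and tradeoffs between
time-average cost and backlog. We instead compare cumulative cost, including the
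cost of backlog, with that of the best given policy on the same input.

\section{Model and Regret Benchmark}
\label{sec:model}

Inequalities between vectors or matrices, and the positive part $[\cdot]_+$, are
entrywise. The norm $\|\cdot\|$ is the sum of the absolute values of the entries.
Let $[T]=\{1,\ldots,T\}$, $\mathcal D=\{1,2,4,\ldots\}$, and
$\mathcal D_T=\mathcal D\cap[T]$. Logarithms are natural unless a base is shown.
The letters $c,C$ denote positive universal constants that may change from line to
line. Throughout, $T,N\ge2$.

A \emph{storage network} on $d$ nodes is a triple $(A,\mathcal C,\bar w)$. The
matrix $A\ge0$ has column sums at most one, and $\bar w\ge0$ bounds the arrivals.
The capacity set $\mathcal C\subseteq\mathbb R_{\ge0}^{d\times d}$ is nonempty,
closed, and \emph{downward closed}: $0\le F'\le F\in\mathcal C$ implies
$F'\in\mathcal C$. It need not be convex. Link capacities, limits on carried
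stock, and interference constraints all have this form.

The state is $x_t\in\mathbb R^d_{\ge0}$, with $x_1=0$. In round $t$ the controller
chooses a flow $F_t$, whose $(v,v')$ entry is the amount sent from $v$ to $v'$.
Diagonal entries represent stock kept in place. The flow is \emph{feasible} if
\begin{equation}
\label{eq:feasible}
F_t\in\mathcal C,\qquad u_t\triangleq Ax_t-F_t\one\ge0 .
\end{equation}
Thus $u_t$ is the withdrawal. An arrival $0\le w_t\le\bar w$ and a cost function
$c_t$ are then revealed, the controller pays $c_t(x_t,F_t)$, and
\begin{equation}
\label{eq:dynamics}
x_{t+1}=y_t+w_t,\qquad y_t\triangleq F_t^\top\one .
\end{equation}
We call $y_t$ the \emph{carried stock}. Arrivals and flows are zero before round
$1$. The costs satisfy, for a known $L>0$,
\begin{equation}
\label{eq:lipschitz}
|c_t(x,F)-c_t(x',F')|\le L\bigl(\|x-x'\|+\|F-F'\|\bigr).
\end{equation}
A cost of $(x,u)$ with Lipschitz constants $L_x,L_u$, as in
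\cite{asgari2026sdac}, satisfies \eqref{eq:lipschitz} with $L=L_x+L_u$.

The network is \emph{linear} if $\mathcal C$ consists of all nonnegative diagonal
matrices and $A$ has spectral radius less than one. We then identify $F_t$ with
$y_t=Ax_t-u_t$.

A \emph{policy} is a deterministic rule that chooses a feasible flow from the past
arrivals and costs. A controller may also randomize. Given policies
$\Pi=\{\pi_1,\ldots,\pi_N\}$, let $x^i_t,F^i_t,y^i_t$ denote the trajectory of
$\pi_i$ from the empty state, and put $\ell_t(i)=c_t(x^i_t,F^i_t)$. The regret is
\[
\Reg_T(\Pi)\triangleq\sum_{t=1}^Tc_t(x_t,F_t)-\min_{i\in[N]}\sum_{t=1}^T\ell_t(i).
\]
The minimax regret of the network is
\[
\mathfrak R_T(N)\triangleq\sup_{|\Pi|\le N}\ \inf_{\mathcal A}\
\sup_{(w_t,c_t)_{t\le T}}\E\bigl[\Reg_T(\Pi)\bigr].
\]
Here $\mathcal A$ ranges over causal feasible controllers that know the network,
$\Pi$, $L$, and $T$. The input sequence is fixed before play.

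\section{Age Structure of Storage Networks}

\subsection{Age Decomposition and Endurance}
Any feasible trajectory can be split according to the time at which its stock
arrived. Put $y_{t,0}=w_t$. For $a\ge1$, obtain $F_{t,a}$ from $F_t$ by multiplying
row $v$ by $(Ay_{t-1,a-1})_v/(Ax_t)_v$, where $0/0=0$, and put
$y_{t,a}=F_{t,a}^\top\one$. Thus $y_{t,a}$ is what remains of $w_{t-a}$, and we say
that it has \emph{age} $a$. By induction,
$x_t=\sum_{a\ge0}y_{t-1,a}$ and $F_t=\sum_{a\ge1}F_{t,a}$. Moreover,
\begin{equation}
\label{eq:age}
\begin{gathered}
F_{t,a}\one\le Ay_{t-1,a-1},\\
\|F_{t,a}\|=\|y_{t,a}\|\le\|y_{t-1,a-1}\|.
\end{gathered}
\end{equation}

The \emph{endurance} $g_n$ is the maximum of $\|y_{2n}\|$ over feasible
trajectories with $w_1=\cdots=w_n=\bar w$ and no later arrivals. When $\mathcal C$
is a polyhedron, $g_n$ is the value of a linear program.

\begin{lemma}[Endurance bounds the old stock]
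\label{lem:endurance}
Every feasible trajectory satisfies $\sum_{a=n}^{2n-1}\|y_{t,a}\|\le g_n$ for all
$t$ and $n$. Also, $g_{2n}\le2g_n$.
\end{lemma}

\begin{proof}
Retain only the flows that stem from $w_{t-2n+1},\ldots,w_{t-n}$. They lie in
$\mathcal C$ by downward closure. By \eqref{eq:age} they are feasible under these
$n$ arrivals alone, and they remain feasible when the arrivals are raised to
$\bar w$. Shifting time proves the first claim.

In a trajectory attaining $g_{2n}$, the first $n$ arrivals account for at most
$g_n$ at time $2n$, and the next $n$ account for at most $g_n$ at time $3n$. By
\eqref{eq:age}, neither amount grows later.
\end{proof}

Our bounds are expressed through
\begin{equation}
\label{eq:Gamma}
\Gamma_n\triangleq g_n\min\bigl\{T,\sqrt{nT\log N}\bigr\},\qquad
\Gamma\triangleq\sum_{n\in\mathcal D_T}\Gamma_n .
\end{equation}
For a given class and input sequence, we also define the realized profile
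\[
\hat g_n\triangleq\max_{i\in[N],\,t\in[T]}\ \sum_{a=n}^{2n-1}\|y^i_{t,a}\|\le g_n .
\]

\subsection{Linear Networks and Linear Policies}
For a linear network, let $\tau\ge1$ be the largest column sum of $(I-A)^{-1}$, and
define
\[
S_a\triangleq\|A^a\bar w\|,\quad
\bar S_a\triangleq\sum_{k\ge a}S_k,\quad
\Lambda\triangleq\sum_{a\ge1}\sqrt a\,S_a .
\]
The sequence $S_a$ is nonincreasing, and $g_n=\sum_{a=n}^{2n-1}S_a$. Hence
$\Gamma\le\Lambda\sqrt{T\log N}$.

\begin{lemma}[The fractional resolvent]
\label{lem:resolvent}
For a linear network and every $H>0$,
\begin{gather}
\Lambda\le\one^\top A(I-A)^{-3/2}\bar w\le\tfrac{2}{\sqrt\pi}\Lambda,
\label{eq:resolvent}\\
\sum_{n\in\mathcal D}\sqrt n\,\bar S_n\le4\Lambda,\qquad
\sum_{a>H}\sqrt a\,S_a\le\frac{3\tau\Lambda}{2H}.
\label{eq:tails}
\end{gather}
\end{lemma}

\begin{proof}
The binomial series gives $A(I-A)^{-3/2}=\sum_{a\ge1}\beta_aA^a$ with
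$\beta_a=\prod_{j=1}^{a-1}(1+\frac1{2j})$. The ratio $\beta_a/\sqrt a$ increases
from $1$ to $2/\sqrt\pi$, which proves \eqref{eq:resolvent}. The first bound in
\eqref{eq:tails} follows from $\sum_{n\in\mathcal D_a}\sqrt n\le4\sqrt a$. Finally,
$\bar S_a=\|(I-A)^{-1}A^a\bar w\|\le\tau S_a$, so
\[
\sum_{a\ge1}a^{3/2}S_a\le\frac32\sum_{a\ge1}\sqrt a\,\bar S_a\le\frac32\tau\Lambda .
\]
The second bound follows by Markov's inequality.
\end{proof}

A \emph{linear policy} has the form $y_t=\sum_{a\ge1}\Phi_aw_{t-a}$, where
\begin{equation}
\label{eq:linear-class}
\Phi_0=I,\qquad 0\le\Phi_a\le A\Phi_{a-1}\quad(a\ge1).
\end{equation}
This is a system-response parameterization \cite{anderson2019}. Condition
\eqref{eq:linear-class} implies feasibility. Testing with a single arrival shows
that it is also necessary, in every column $j$ with $\bar w_j>0$. The class
contains each feedback $u_t=Kx_t$ with $0\le K\le A$, through $\Phi_a=(A-K)^a$. For
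$d=1$ it is the infinite-memory SDAC class, through
$\Phi_a=\alpha^a(1-m_1-\cdots-m_a)$. We write $\Reg_T^{\mathrm{lin}}$ for the regret
against the best linear policy.

\section{Online Network Controller}
\label{sec:controller}

A learner selects a policy index $i_t$ from the past losses, and a tracking rule
turns the indices into feasible flows. A \emph{switch} is a round $t\ge2$ with
$i_t\ne i_{t-1}$. Let $W(m)$ be the number of $t\in[T]$ for which one of the rounds
$t-m+1,\ldots,t$ is a switch. Proofs for this section are in
Appendix~\ref{app:controller}.

\paragraph{Action selection}
Let $i=i_t$, and let $s\le t$ be the latest switch, with $s=1$ if there is none. The
controller plays
\begin{equation}
\label{eq:tracking}
F_t=\sum_{a=1}^{t-s+1}F^i_{t,a}.
\end{equation}
At a switch it thus withdraws all stock except the newest arrival. From then on it
handles each arrival exactly as $\pi_i$ does.

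\begin{lemma}[Tracking]
\label{lem:tracking}
The flows \eqref{eq:tracking} are feasible, and
\[
\sum_{t=1}^Tc_t(x_t,F_t)\le\sum_{t=1}^T\ell_t(i_t)
+3L\sum_{n\in\mathcal D_T}\hat g_nW(2n).
\]
\end{lemma}

Old stock can be lost only once in a burst of switches. The learner should
therefore place its switches close together.

\paragraph{Policy selection}
The learner has a step size $\eta>0$ and a finite set of scales $n$. Each scale has
a width $\epsilon_n\in(0,\frac12]$ and a weight $\theta_n\ge0$, with
$\sum_n\theta_n\le1$. The learner computes the exponential-weights distribution
\cite{cesabianchi2006}
\[
q_t(i)\propto\exp\Bigl(-\eta\sum_{s<t}\ell_s(i)\Bigr).
\]
For each scale it keeps a \emph{lazy copy} $z_{n,t}$, starting from $z_{n,1}=q_1$.
The coordinate $z_{n,t+1}(i)$ is the point nearest to $z_{n,t}(i)$ in
\begin{equation}
\label{eq:lazy}
\bigl[e^{-\epsilon_n}q_{t+1}(i),\ e^{\epsilon_n}q_{t+1}(i)\bigr].
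\end{equation}
This is the play operator of hysteresis theory \cite{krasnoselskii1989}, applied to
$\log q_t$. The learner then moves \emph{away} from its lazy copies:
\begin{equation}
\label{eq:p}
\bar z_t=\frac12\sum_n\theta_nz_{n,t},\qquad
p_t=(1+\|\bar z_t\|)\,q_t-\bar z_t .
\end{equation}
Since $0\le\bar z_t<q_t$, the vector $p_t$ is a positive probability vector.
Finally, the learner rounds with exponential clocks \cite{buchbinder2013}. It draws
independent unit exponentials $E_1,\ldots,E_N$ once, and selects
$i_t=\arg\min_iE_i/p_t(i)$.

\begin{lemma}[Lazy copies pay for their movement]
\label{lem:learner}
Suppose that the losses are fixed in advance and that
$|\ell_t(i)-\ell_t(j)|\le G$ for all $t,i,j$. Let
$\mu_n=\sum_{t=1}^T\|z_{n,t+1}-z_{n,t}\|$. Then, for every $i$,
\begin{equation}
\label{eq:learner-regret}
\begin{aligned}
\E\sum_{t=1}^T\bigl(\ell_t(i_t)-\ell_t(i)\bigr)
&\le\frac{\log N}{\eta}+\frac{\eta G^2T}{4}\\
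&\quad-\frac1{2\eta}\sum_n\theta_n\epsilon_n\mu_n .
\end{aligned}
\end{equation}
For every scale $n$ and every integer $m\ge1$,
\begin{equation}
\label{eq:learner-windows}
\E W(m)\le16\epsilon_nT+8m\mu_n .
\end{equation}
\end{lemma}

The movement $\mu_n$ that appears as a cost in \eqref{eq:learner-windows} appears
as a gain in \eqref{eq:learner-regret}. We choose the parameters so that the two
cancel.

\section{Regret Upper Bounds}

Proofs for this section are in Appendix~\ref{app:upper}.

\begin{theorem}[Regret against arbitrary policies]
\label{thm:upper}
For every storage network and every class $\Pi$ of $N$ policies, there is a
feasible controller with
\[
\E[\Reg_T(\Pi)]\le145\,L\,\Gamma
\]
on every input sequence of Section~\ref{sec:model}. The same holds if the $g_n$ in
\eqref{eq:Gamma} are replaced by any known upper bounds on the $\hat g_n$.
\end{theorem}

The learner uses $O(N\log T)$ arithmetic operations per round. The next result
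removes the need to know the relevant time scales.

\begin{theorem}[Sparse switching on all scales]
\label{thm:cluster}
Let $\kappa=1+\lceil\log_2T\rceil$. There is a learner, depending only on $N$, $T$,
and $G$, with the following property. For every loss sequence fixed in advance
with $|\ell_t(i)-\ell_t(j)|\le G$, its expected regret is at most
$\frac54G\sqrt{T\log N}$, and
\[
\E W(m)\le104\,\kappa\sqrt{mT\log N}\qquad\text{for every }m\ge1 .
\]
\end{theorem}

\begin{corollary}[Unknown holding times]
\label{cor:adaptive}
If a bound $B\ge\max_{i,t}\|y^i_t\|$ is known, there is a feasible controller with
\begin{align*}
\E[\Reg_T(\Pi)]&\le5LB\sqrt{T\log N}\\
&\quad+442\,\kappa L\sum_{n\in\mathcal D_T}\hat g_n
\min\bigl\{T,\sqrt{nT\log N}\bigr\}.
\end{align*}
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:tracking} with Theorem~\ref{thm:cluster} for $G=4LB$, and use
$W(2n)\le T$.
\end{proof}

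The class of linear policies is infinite dimensional, and we treat it with a
separate controller.

\begin{theorem}[Regret against all linear policies]
\label{thm:linear}
Consider a linear network. Suppose that each $c_t(x,y)$ is convex and that a
subgradient with entries in $[-L,L]$ is available at the point played. There is a
deterministic feasible controller with
\[
\Reg_T^{\mathrm{lin}}\le6L\Lambda\sqrt T .
\]
In each round it solves one linear program with $O(d^2T)$ variables and
constraints.
\end{theorem}

\section{Minimax Regret Lower Bounds}

The following bounds apply to all causal feasible controllers, randomized or not.
Proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[General networks]
\label{thm:lower}
For every storage network and all $T,N\ge2$,
\[
\frac{L}{200}\max_{n\in\mathcal D_T}\Gamma_n\ \le\ \mathfrak R_T(N)\ \le\
145\,L\sum_{n\in\mathcal D_T}\Gamma_n .
\]
The two sides differ by a factor $O(\log T)$. The costs in the lower bound may be
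nonconvex, but they are linear if the network is linear.
\end{theorem}

For linear networks the sum, rather than the maximum, gives the true order. This is
our main result.

\begin{theorem}[Fractional resolvent law]
\label{thm:resolvent}
There is a universal $c>0$ such that, for every linear network and every
$T\ge10^4\tau\log N$,
\[
cL\Lambda\sqrt{T\log N}\le\mathfrak R_T(N)\le145L\Lambda\sqrt{T\log N}.
\]
Hence, with universal constants,
\[
\mathfrak R_T(N)=\Theta\Bigl(L\sqrt{T\log N}\ \one^\top A(I-A)^{-3/2}\bar w\Bigr).
\]
The lower bound uses constant arrivals and affine costs, so the law also holds
when costs are required to be convex. Its benchmark policies depend on time and on
past costs.
\end{theorem}

The proof places rare rewards on all time scales and drives them with one noise
sequence, so that their fluctuations reinforce one another. An optimal stopping
correction makes withdrawal useless in expectation. Two policies are then exactly
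optimal in expectation, although their realized costs differ by order
$L\Lambda\sqrt T$.

\begin{corollary}[Lower bound against linear policies]
\label{cor:linear-lower}
For every linear network, every $T\ge6\tau$, and every causal feasible controller,
some input sequence with linear costs gives
\[
\E[\Reg_T^{\mathrm{lin}}]\ge\frac{cL\Lambda\sqrt T}{\log(2\tau)} .
\]
\end{corollary}

\begin{remark}[Comparison with Little's law]
Let $\lambda=\|\bar w\|>0$, and define the sojourn time $D$ of an uncontrolled unit
by $\Pr(D\ge a)=S_a/\lambda$. The steady carried stock is $\lambda\E[D]$, as in
Little's law \cite{little1961}. The regret coefficient $\Lambda$ has order
$\lambda\E[D^{3/2}]$. For one unit with $\bar w=1$, it has order
$\alpha(1-\alpha)^{-3/2}$, in agreement with \cite{asgari2026cumulative}.
\end{remark}

\begin{remark}[A fixed charge per switch is not sharp]
\label{rem:separation}
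An isolated switch costs up to order $L\sum_aaS_a$, and the losses have range of
order $L\sum_aS_a$. The usual switching-cost bound \cite{kalai2005,geulen2010}
therefore has the coefficient $(\sum_aS_a\sum_aaS_a)^{1/2}$ in place of $\Lambda$,
with sums over $a\ge1$. For $\sigma\ge4$, take
\[
A=\begin{pmatrix}1/2&0\\ \sigma^{-3/2}/2&1-1/\sigma\end{pmatrix},\qquad
\bar w=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Then $S_a=\Theta\bigl(2^{-a}+\sigma^{-3/2}(1-1/\sigma)^a\bigr)$. The slowest mode
suggests the coefficient $\sigma^{3/2}$, and the switching-cost bound gives
$\Theta(\sigma^{1/4})$. The true coefficient is $\Lambda=\Theta(1)$.
\end{remark}

\section{Discussion and Extensions}

\paragraph{Lossless and time-varying networks}
Theorems~\ref{thm:upper} and~\ref{thm:lower} allow $A=I$. A lossless battery with
$\bar w=1$ that can carry $B$ units has $g_n=\min\{n,B\}$. Its regret against
unrestricted policies is therefore linear in $T$. Corollary~\ref{cor:adaptive} still
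gives sublinear regret when the benchmark policies turn their stock over quickly.
That corollary also holds, with the same proof, when $A$ and $\mathcal C$ vary
obliviously with time and are announced before each action.

\paragraph{Deterministic control}
If $\mathcal C$ and the costs are convex, one may play the expectation of
\eqref{eq:tracking} over the clocks. By linearity of \eqref{eq:feasible} and
\eqref{eq:dynamics}, this is feasible and produces the expected state. By Jensen's
inequality it costs no more. The upper bounds then hold deterministically.

\paragraph{Remaining gaps}
We have not removed the logarithmic gaps in Theorem~\ref{thm:lower} and
Corollary~\ref{cor:linear-lower}. We also do not know whether the lower bound of
Theorem~\ref{thm:lower} holds for capacitated networks when costs must be convex.
Our tracking rule relies on unrestricted withdrawal, so networks that may never
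drop stock are not covered.

\section{Conclusion}
For linear storage networks and horizons $T\ge10^4\tau\log N$, the minimax regret
against $N$ policies is determined up to universal constants by
$\one^\top A(I-A)^{-3/2}\bar w$. With routing, capacities, and general Lipschitz
costs, it is determined up to $O(\log T)$ by the endurance of the network. In both
cases the upper bound is attained by following one policy at a time and switching
in bursts.

\appendices

\section{Proofs for the Online Network Controller}
\label{app:controller}

\begin{proof}[Proof of Lemma~\ref{lem:tracking}]
We have $0\le F_t\le F^i_t$, so $F_t\in\mathcal C$. If $t>s$, then
$x_t=\sum_{a=0}^{t-s}y^i_{t-1,a}$. If $t=s$, then $x_t\ge w_{t-1}=y^i_{t-1,0}$. In
both cases \eqref{eq:age} gives $F_t\one\le Ax_t$.

Before the first switch the controller coincides with $\pi_i$. Now let $s\ge2$, and
let $b_t$ be the sum of $\hat g_n$ over $n\in\mathcal D_T$ with $2n-1>t-s$. By
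\eqref{eq:age},
\[
\|F_t-F^i_t\|\le\sum_{a>t-s}\|y^i_{t-1,a}\|\le b_t .
\]
If $t>s$, the middle sum equals $\|x_t-x^i_t\|$. If $t=s$, then $b_t$ includes all
scales. Since $y_{t-1}\le y^{i_{t-1}}_{t-1}$, we get
$\|x_t-x^i_t\|\le\|y_{t-1}\|+\|y^i_{t-1}\|\le2b_t$. Thus
$c_t(x_t,F_t)\le\ell_t(i_t)+3Lb_t$. The scale $n$ contributes to $b_t$ only if $t$ is
counted by $W(2n)$. Summing over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
\emph{Regret.}
Let $\rho_t(i)=\log(q_{t+1}(i)/q_t(i))$, so that
$\rho_t(i)=-\eta\ell_t(i)-\log\ip{q_t}{e^{-\eta\ell_t}}$. Hoeffding's lemma gives
\begin{equation}
\label{eq:kl}
0\le\mathrm{KL}(q_t\|q_{t+1})=-\ip{q_t}{\rho_t}\le\eta^2G^2/8 .
\end{equation}
Using \eqref{eq:p} and $\|\bar z_t\|\le1$,
\begin{equation}
\label{eq:one-step}
\begin{aligned}
\eta\bigl(\ip{p_t}{\ell_t}-\ell_t(i)\bigr)
&=\rho_t(i)-\ip{p_t}{\rho_t}\\
&\le\rho_t(i)+\eta^2G^2/4+\ip{\bar z_t}{\rho_t}.
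\end{aligned}
\end{equation}
Fix a scale and omit its index. Let
\[
D(z\|q)=\sum_j\Bigl(z(j)\log\frac{z(j)}{q(j)}-z(j)+q(j)\Bigr)\ge0 .
\]
Because $\|q_t\|=\|q_{t+1}\|$,
\[
D(z_t\|q_{t+1})-D(z_t\|q_t)=-\ip{z_t}{\rho_t}.
\]
The derivative of $D(z\|q_{t+1})$ in $z(j)$ is $\log(z(j)/q_{t+1}(j))$. It is at
least $\epsilon$ above the interval \eqref{eq:lazy} and at most $-\epsilon$ below it.
Hence
\[
D(z_t\|q_{t+1})-D(z_{t+1}\|q_{t+1})\ge\epsilon\|z_{t+1}-z_t\| .
\]
Telescoping from $D(z_1\|q_1)=0$ gives $\sum_t\ip{z_t}{\rho_t}\le-\epsilon\mu$. Now
sum \eqref{eq:one-step} and use $\sum_t\rho_t(i)\le\log N$. The vector $p_t$ does not
depend on the clocks, so $i_t$ has law $p_t$. This proves
\eqref{eq:learner-regret}.

\emph{Switches.}
Fix an interval $I$ of rounds. For a vector sequence $v$, let $v^+$ and $v^-$ be its
entrywise maximum and minimum on $I$. Define the seminorm $\osc(v)=\|v^+-v^-\|$.

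If $E_i/p^-(i)<E_j/p^+(j)$ for all $j\ne i$, then $i$ is selected throughout $I$.
This event has probability at least $p^-(i)/\|p^+\|$, and these events are disjoint.
Since $\|p^+\|\ge1$,
\begin{equation}
\label{eq:clock}
\Pr(i_t\text{ is not constant on }I)\le1-\frac{\|p^-\|}{\|p^+\|}\le\osc(p).
\end{equation}

Consider one coordinate of a lazy copy on $I$. It always lies in
$[e^{-\epsilon}q^-,e^{\epsilon}q^+]$. Upward moves end at or below
$e^{-\epsilon}q^+$, and downward moves end at or above $e^{\epsilon}q^-$. Between two
times in $I$, it therefore rises by at most $e^{-\epsilon}(q^+-q^-)$ and falls by at
most $e^{\epsilon}(q^+-q^-)$. Thus
\begin{equation}
\label{eq:osc-z}
\osc(z_n)\le2\osc(q),\qquad\osc(\bar z)\le\osc(q).
\end{equation}
Write
\[
p_t=(1+\|\bar z_t\|)(q_t-q^-)+(1+\|\bar z_t\|)q^--\bar z_t .
\]
The three terms have oscillation at most $2\osc(q)$, $\osc(\bar z)$, and
$\osc(\bar z)$. So $\osc(p)\le4\osc(q)$.

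In the other direction, $q^+\le e^{\epsilon_n}z_n^+$ and
$z_n^-\le e^{\epsilon_n}q^-$. Therefore
\begin{align*}
\osc(q)&\le(e^{2\epsilon_n}-1)\|q^-\|+e^{\epsilon_n}\osc(z_n)\\
&\le4\epsilon_n+2\osc(z_n).
\end{align*}
The probability in \eqref{eq:clock} is thus at most $16\epsilon_n+8\osc(z_n)$. Apply
this to $I=[t-m,t]\cap[T]$ and sum over $t$. Each increment of $z_n$ belongs to at
most $m$ of these intervals, which proves \eqref{eq:learner-windows}.
\end{proof}

\section{Proofs for the Regret Upper Bounds}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use only $\hat g_n\le g_n$. Let $h=\sum_{n\in\mathcal D_T}g_n$. Every benchmark
policy has $\|F^i_t\|=\|y^i_t\|\le h$, so the losses have range at most $G=4Lh$. If
$h=0$ or $\log N>T/4$, following one policy gives regret at most $GT\le8L\Gamma$.

Otherwise $\Gamma\ge h\sqrt{T\log N}>0$. Set
\[
\epsilon_n=\sqrt{\frac{n\log N}{T}},\qquad
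\theta_n=\frac{\Gamma_n}{\Gamma},\qquad
\eta=\frac{\log N}{96L\Gamma},
\]
and use the scales $n\in\mathcal D_T$ with $\epsilon_n\le\frac12$. For these scales
$\Gamma_n=g_n\epsilon_nT$, so \eqref{eq:learner-windows} gives
\[
3Lg_n\E W(2n)\le48L\Gamma_n+48Lng_n\mu_n .
\]
The last term equals $\theta_n\epsilon_n\mu_n/(2\eta)$ and is cancelled by
\eqref{eq:learner-regret}. For the other scales,
$3Lg_nW(2n)\le3Lg_nT\le6L\Gamma_n$. Lemmas~\ref{lem:tracking} and~\ref{lem:learner}
now give
\begin{align*}
\E[\Reg_T(\Pi)]&\le\frac{\log N}{\eta}+\frac{\eta G^2T}{4}+48L\Gamma\\
&\le\Bigl(96+\frac1{24}+48\Bigr)L\Gamma .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
Rescale so that $G=1$, and let $\gamma=\sqrt{(\log N)/T}$. If $\gamma>1$, never
switching suffices. Otherwise use the scales $n\in\mathcal D$ with
$\epsilon_n\triangleq\kappa\gamma\sqrt n\le\frac12$. They satisfy
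$n\le T/(4\log N)\le\min\{T,T\log N\}$, so there are at most $\kappa$ of them. Put
$\theta_n=1/\kappa$.

In phase $j=0,1,\ldots$, run a fresh copy of the learner of
Section~\ref{sec:controller} with $\eta_j=2^{-j}\gamma$. End the phase after the
first round in which $\Xi\triangleq\sum_n\epsilon_n\mu_n$, computed within the phase,
reaches $6\kappa\log N$. The phases do not depend on the clocks.

By \eqref{eq:learner-regret}, a completed phase of length $T_j$ has expected regret
at most $\gamma T_j/4-2(\log N)/\eta_j$. The final phase $j$ has at most
$\gamma T_j/4+(\log N)/\eta_j$. If $j\ge1$, the last term is cancelled by phase
$j-1$. The total is therefore at most
$\gamma T/4+(\log N)/\gamma=\frac54\sqrt{T\log N}$.

By \eqref{eq:kl} and Pinsker's inequality, $\|q_{t+1}-q_t\|\le\eta_j/2$. By
\eqref{eq:osc-z}, each lazy copy moves by at most $\eta_j$ per round, so $\Xi$ grows
by at most $\kappa\eta_j/2$ per round. Consequently $\Xi\le7\kappa\log N$ in every
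phase. Also, phase $\kappa-1$ cannot be completed, since $T\eta_{\kappa-1}\le1$.
There are thus at most $\kappa$ phases, and the total movement at scale $n$ is at
most $7\kappa^2(\log N)/\epsilon_n$.

The restarts add at most $n\kappa$ to $W(n)$. For each scale in use,
\eqref{eq:learner-windows} gives
\begin{align*}
\E W(n)&\le n\kappa+16\epsilon_nT+\frac{56n\kappa^2\log N}{\epsilon_n}\\
&\le73\kappa\sqrt{nT\log N}.
\end{align*}
For other $n\in\mathcal D$, the same bound follows from $W(n)\le T\le2\epsilon_nT$.
Rounding $m$ up to a power of two completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We combine the constraint reduction of Cutkosky and Orabona \cite{cutkosky2018}
with the interleaving of Weinberger and Ordentlich \cite{weinberger2002}, using a
different delay for each age.

Let $\mathcal K$ be the polytope of sequences $(\Phi_a)_{a\in[T]}$ that satisfy
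\eqref{eq:linear-class}. At the end of round $s$, the controller assigns a plan
$\Phi^{(s)}\in\mathcal K$ to the arrival $w_s$. It plays
$y_t=\sum_{a=1}^{t-1}\Phi^{(t-a)}_aw_{t-a}$. By \eqref{eq:linear-class},
$0\le y_t\le A(w_{t-1}+y_{t-1})=Ax_t$.

Let $(\zeta^x_t,\zeta^y_t)$ be the subgradient at $(x_t,y_t)$, and set it to zero for
$t>T$. Define $Q^{(s)}_a=(\zeta^y_{s+a}+\zeta^x_{s+a+1})w_s^\top$. By convexity, the
regret against $\Phi\in\mathcal K$ is at most
$\sum_{s=1}^T\ip{Q^{(s)}}{\Phi^{(s)}-\Phi}$. The entry $(a,v,j)$ of $Q^{(s)}$ is at
most $2L\bar w_j$ in absolute value and is known at the end of round $s+a+1$.

Define the convex function
\[
\Psi(Z)=\min_{\Phi\in\mathcal K}\sum_{a,v,j}2L\bar w_j\,|Z_{a,vj}-\Phi_{a,vj}| .
\]
Given a proposal $Z^{(s)}$, let $\Phi^{(s)}$ attain this minimum, and let
$\tilde Q^{(s)}\in\partial\Psi(Z^{(s)})$. Both come from one linear program and its
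dual. The entries of $\tilde Q^{(s)}$ obey the same bounds as those of $Q^{(s)}$.
Since $\Psi(\Phi)=0$,
\begin{align*}
\ip{Q^{(s)}}{\Phi^{(s)}-\Phi}
&\le\ip{Q^{(s)}}{Z^{(s)}-\Phi}+\Psi(Z^{(s)})\\
&\le\ip{Q^{(s)}+\tilde Q^{(s)}}{Z^{(s)}-\Phi}.
\end{align*}

The right-hand side separates over entries. For the entry $(a,v,j)$, run $a+1$
copies of projected gradient descent on $[0,(A^a)_{vj}]$, one for each residue of $s$
modulo $a+1$. This interval contains $\Phi_{a,vj}$, and each copy receives its
gradient before it is next used. A copy used $T'$ times has regret at most
$4L\bar w_j(A^a)_{vj}\sqrt{T'}$ \cite{zinkevich2003}. By Cauchy--Schwarz, the total
is at most
\[
4L\sum_{a\ge1}S_a\sqrt{(a+1)T}\le6L\Lambda\sqrt T .\qedhere
\]
\end{proof}

\section{Proofs for the Minimax Regret Lower Bounds}
\label{app:lower}

In each proof we draw a random input, independent of the controller, and bound the
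average regret from below. Some fixed input then attains the bound. The upper bounds
in Theorems~\ref{thm:lower} and~\ref{thm:resolvent} follow from
Theorem~\ref{thm:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $n\le T/2$ and let $m=\lceil n/2\rceil$. Use
$M=\lfloor T/(2n)\rfloor\ge T/(4n)$ epochs of $2n$ rounds, with zero costs and
arrivals afterwards. Number the rounds of an epoch $1,\ldots,2n$. The arrival is
$\bar w$ in the first $n$ rounds and zero in the others.

For $n<t\le2n$, let $\varphi_t(y)$ be the largest $\|y_{2n}\|$ that can be reached
from $y_t=y$. This function is nondecreasing, since surplus stock can be withdrawn.
If $y'\le y$, split an optimal continuation from $y$ proportionally, as in
\eqref{eq:age}, into parts that stem from $y'$ and from $y-y'$. The first part is
feasible from $y'$, and the second has mass at most $\|y-y'\|$. Hence
$\varphi_t(y)\le\varphi_t(y')+\|y-y'\|$. Together with monotonicity, this shows that
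$\varphi_t$ is $1$-Lipschitz. Along any feasible trajectory, $\varphi_t(y_t)$ is
nonincreasing in $t$. In a linear network, $\varphi_t(y)=\one^\top A^{2n-t}y$.

For each epoch draw an independent $\xi$, uniform on $\{0,2\}$. The cost is zero for
$t\le n$. For $t>n$ it is
\[
\frac L2\bigl(\mathbb I\{t\le n+m\}-\xi\,\mathbb I\{n+m\le t<n+2m\}\bigr)
\varphi_t(y_t).
\]
The controller pays at least $\frac L2m(1-\xi)\varphi_{n+m}(y_{n+m})$ in the epoch.
It chooses $y_{n+m}$ before $\xi$ is revealed, so its expected cost is nonnegative.

A benchmark can play the zero flow throughout an epoch and pay zero. It can also play
the flows that attain $g_n$, whatever stock it inherits. (On inputs where a
prescribed flow is infeasible, it plays zero.) Then $\varphi_t(y_t)=g_n$ for all
$t>n$, and it pays $\pm\frac L2mg_n$ with equal probabilities.

Let $b=\min\{M,\lfloor\log_2N\rfloor\}$. Divide the epochs into $b$ groups of at
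least $M/(2b)$ epochs each. Let $\Pi$ consist of the $2^b$ policies that choose one
of the two behaviors for each group. By Khintchine's inequality, a sum of $k$
independent signs has mean absolute value at least $\sqrt{k/2}$. The expected regret
is therefore at least
\[
b\cdot\frac12\cdot\frac{Lmg_n}{2}\sqrt{\frac{M}{4b}}
\ge\frac{Lng_n}{16}\sqrt{bM}\ge\frac{L\Gamma_n}{64}.
\]
For the one $n\in\mathcal D_T$ with $n>T/2$, Lemma~\ref{lem:endurance} gives
$\Gamma_n\le2\sqrt2\,\Gamma_{n/2}$. Since $64\cdot2\sqrt2<200$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear-lower}]
Use the preceding input and the two linear policies with $\Phi_a=0$ and
$\Phi_a=A^a$ for $a\ge1$. The first pays zero. Under the second, $\varphi_t(y_t)$ is
deterministic, constant within each epoch, and at least $g_n$. Khintchine's
inequality gives expected regret at least $cLg_n\sqrt{nT}$ for each $n\le T/2$. By
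\eqref{eq:tails} with $H=3\tau$,
\[
\sum_{n\in\mathcal D,\ n\le3\tau}\sqrt{2n}\,g_n
\ge\sum_{a\le3\tau}\sqrt a\,S_a\ge\frac\Lambda2 .
\]
The first sum has at most $\log_2(6\tau)$ terms. Choose the largest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resolvent}]
Let $\Sigma=\sum_{n\in\mathcal D}n^{3/2}S_{6n}$. Group the ages into $[1,5]$ and the
intervals $[6n,12n)$. Since $S_a$ is nonincreasing, $\Lambda\le9S_1+21\Sigma$. If
$S_1\ge\Lambda/18$, the claim follows from Theorem~\ref{thm:lower} with $n=1$,
because $g_1=S_1$.

In that case one can also keep the arrivals constant. Use the costs $\pm L\|y_t\|$
with independent signs. Split the rounds $2,\ldots,T$ into
$\lfloor\log_2N\rfloor$ nearly equal groups, and let the benchmarks choose
$y_t=0$ or $y_t=Aw_{t-1}$ on each group. Every controller has expected cost zero,
and Khintchine's inequality gives regret at least $cLS_1\sqrt{T\log N}$.

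From now on, assume that $\Sigma\ge\Lambda/42>0$. Let $b=\lfloor\log_2N\rfloor$, and
let $H$ be the largest power of two with $13Hb\le T$. Then
$H\ge T/(26b)\ge252\tau$. All arrivals equal $\bar w$. We use $b$ independent epochs
of $12H+1$ rounds, followed by zero costs. Number the rounds of an epoch
$-9H,\ldots,3H$, and write $P=A^\top$, so that $P\one\le\one$.

\emph{Step 1: Rewards on all scales.}
Let $\delta=10^{-5}$, and let $Z$ be standard normal. Fix a nondecreasing
$K$-Lipschitz function $\psi:\mathbb R\to[0,1]$ with
\[
\E\psi(Z)=\delta^2,\qquad\E\psi(Z)^2\ge\delta^2/2 .
\]
A sufficiently steep ramp has these properties, and $K$ is a universal constant.

Let the $\omega_t$ be independent standard normal variables. Write $\E_t$ for
expectation given $(\omega_s)_{s\le t}$, the earlier epochs, and the randomness of
the controller. A \emph{block} is a pair $(n,k)$, where $n\in\mathcal D_H$ and
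$k\in[H,2H)$ is a multiple of $n$. Define
\begin{gather*}
\xi_{n,k}=\psi\Bigl(\frac{\omega_{k+1}+\cdots+\omega_{k+n}}{\sqrt n}\Bigr),\\
f_n=(P^{n-1}-P^{2n-1})\one,\\
R_t=\sum_{(n,k)}\xi_{n,k}\,f_n\,\mathbb I\{k+n\le t<k+2n\}.
\end{gather*}
The vectors $f_n$ are nonnegative, and their sum over $n\in\mathcal D_H$ telescopes
to at most $\one$. Hence $0\le R_t\le\one$ and $\E R_t\le\delta^2\one$. Also, $R_t$
depends only on $(\omega_s)_{s\le t}$.

Put $\tilde r_t=-\one$ for $t\le0$ and $\tilde r_t=R_t-\delta\one$ for $t\ge1$. Define
the optimal stopping value \cite{snell1952} of a unit of stock by $V_{3H+1}=0$ and
\begin{equation}
\label{eq:snell}
V_t=[\tilde r_t+P\,\E_tV_{t+1}]_+ .
\end{equation}
Backward induction shows that $V_t$ is nondecreasing in each $\omega_s$ and that
$V_t\le\sum_{j\ge0}P^j\E_tR_{t+j}$. In particular,
\begin{equation}
\label{eq:V-upper}
\E\ip{V_t}{A^a\bar w}\le\delta^2\bar S_a .
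\end{equation}
We have $V_1\le3H\one$. Going backward through $t\le0$, the largest entry of $V_t$
drops by at least one per round until it vanishes. Thus $V_{-9H}=0$.

The actual reward vector is
\[
r_t=V_t-P\,\E_tV_{t+1}=\max\{\tilde r_t,\,-P\,\E_tV_{t+1}\}.
\]
It satisfies $-\one\le\tilde r_t\le r_t\le\one$, and it agrees with $\tilde r_t$ at
every node where $V_t$ is positive. The cost is
\[
c_t(x,y)=\omega_{t+1}-L\ip{r_t}{y}.
\]
The offset does not affect regret. It ensures that $V_t$ is known when $y_t$ is
chosen. The variable $\omega_{t+1}$ is still unknown at that time.

\emph{Step 2: Two optimal policies.}
Let $\Delta_{t+1}=V_{t+1}-\E_tV_{t+1}$. For every vector $v$,
\begin{equation}
\label{eq:identity}
\ip{r_t}{v}=\ip{V_t}{v}-\ip{V_{t+1}}{Av}+\ip{\Delta_{t+1}}{Av}.
\end{equation}
A feasible trajectory has $y_t=Ay_{t-1}+A\bar w-u_t$ for $t>-9H$. Since $V$ vanishes
at both ends of the epoch,
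\[
\sum_t\ip{r_t}{y_t}=\sum_t\ip{V_t}{A\bar w-u_t}+\sum_t\ip{\Delta_{t+1}}{Ay_t}.
\]
The last sum has mean zero. A controller therefore maximizes its expected reward if
it withdraws only at nodes where $V_t$ is zero.

Two such policies are the following. Both empty the network in round $-9H$.
\emph{Keep} makes no further withdrawal. \emph{Purge} empties, in every round,
exactly the nodes where $V_t$ is zero. Let
$e_t=y_t^{\mathrm{keep}}-y_t^{\mathrm{purge}}\ge0$. The difference between their
rewards is
\[
X=\sum_t\ip{\Delta_{t+1}}{Ae_t}.
\]
Let $\Pi$ consist of the $2^b$ policies that choose Keep or Purge for each epoch. The
better choice in an epoch exceeds the average of the two by $|X|/2$. Hence every
controller has expected regret at least $\frac12Lb\,\E|X|$. It remains to prove that
\begin{equation}
\label{eq:goal}
\E|X|\ge c\Lambda\sqrt H .
\end{equation}

\emph{Step 3: Purge holds little old stock.}
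Decompose $e_t=\sum_ae_{t,a}$ by age. Then $e_{t,a}\ge0$ and
$e_{t+1,a+1}\ge Ae_{t,a}$. Fix a block $(n,k)$ and an age $a\in[2n,10n]$. Since
$k-a\ge-9H$, we have $y^{\mathrm{keep}}_{k,a}=A^a\bar w$.

For $k-n<t\le3H$, let $v_t=y^{\mathrm{purge}}_{t,a+t-k}$, which follows a single
arrival under Purge. This vector is supported where $V_t$ is positive, and
$\ip{V_{t+1}}{Av_t}=\ip{V_{t+1}}{v_{t+1}}$. Summing \eqref{eq:identity} gives
\[
\E\sum_{t>k-n}\ip{R_t-\delta\one}{v_t}=\E\ip{V_{k-n+1}}{v_{k-n+1}}\ge0 .
\]
We have $v_t\le A^{a+t-k}\bar w$, and these exponents exceed $n$. So
$\E\sum_t\ip{R_t}{v_t}\le\delta^2\bar S_n$. Since $\|v_t\|$ is nonincreasing,
$\sum_t\|v_t\|\ge n\|v_k\|$. Therefore
\begin{equation}
\label{eq:purged}
n\,\E\|y^{\mathrm{purge}}_{k,a}\|\le\delta\bar S_n .
\end{equation}

\emph{Step 4: The contribution of one block.}
Write $\xi=\xi_{n,k}$ and $e=e_{k,a}$, and define
\[
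Y_{n,k,a}=\sum_{j=0}^{n-1}\ip{\Delta_{k+j+1}}{A^{j+1}e}.
\]
By \eqref{eq:identity},
\[
Y_{n,k,a}=\ip{V_{k+n}}{A^ne}+\sum_{j=0}^{n-1}\ip{r_{k+j}}{A^je}-\ip{V_k}{e}.
\]
Iterating \eqref{eq:snell} gives
$V_{k+n}\ge\sum_{j=0}^{n-1}P^j(\xi f_n-\delta\one)$. Also,
$r_{k+j}\ge-\delta\one$, $e\le A^a\bar w$, and $n\|e\|\le nS_{2n}\le\bar S_n$. Hence
\[
Y_{n,k,a}\ge\xi\sum_{j=n}^{2n-1}\ip{f_n}{A^je}-2\delta\bar S_n-\ip{V_k}{A^a\bar w}.
\]
Multiply by $\xi$, which is independent of $(e,V_k)$, and take expectations. Using
$e=A^a\bar w-y^{\mathrm{purge}}_{k,a}$, \eqref{eq:V-upper}, and \eqref{eq:purged},
we obtain
\begin{align*}
\delta^{-2}\E[\xi Y_{n,k,a}]
&\ge\frac12\sum_{j=n}^{2n-1}\bigl(S_{a+j+n-1}-S_{a+j+2n-1}\bigr)\\
&\quad-3\delta\bar S_n .
\end{align*}
Now sum over the at most $9n$ ages $a\in[2n,10n]$. For each $j$, the differences
telescope to $n$ terms of index at most $6n$, minus $n$ terms of index at least
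$12n$. Thus
\begin{equation}
\label{eq:block}
\delta^{-2}\sum_a\E[\xi Y_{n,k,a}]
\ge\frac{n^2}{2}(S_{6n}-S_{12n})-27\delta n\bar S_n .
\end{equation}

\emph{Step 5: The scales add.}
Let $v\ge0$ be a bounded function of $(\omega_s)_{s\le t}$. Let $U$ be an integrable
function of all the $\omega_s$ that is nondecreasing in $\omega_{t+1}$. Then
\begin{equation}
\label{eq:association}
\E\bigl[U\ip{\Delta_{t+1}}{v}\bigr]\ge0 .
\end{equation}
Indeed, once all other variables are fixed, both factors are nondecreasing in
$\omega_{t+1}$ and the second has mean zero. Chebyshev's association inequality
applies.

Let $\Omega=\omega_{H+1}+\cdots+\omega_{2H}$. For $t\in[H,2H)$ and
$n\in\mathcal D_H$, let $k(n)$ be the multiple of $n$ with $k(n)\le t<k(n)+n$. If
$a\in[2n,10n]$, then $a+t-k(n)\in[2n,11n)$. Each age lies in at most three of these
ranges, so
\[
3e_t\ge\sum_{n\in\mathcal D_H}\sum_{a=2n}^{10n}A^{t-k(n)}e_{k(n),a}.
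\]
Apply \eqref{eq:association} first with $U=\Omega$. Apply it again with
$U=\Omega-\sqrt n\,\xi_{n,k}/K$, which is nondecreasing in every $\omega_s$. This
gives
\[
3\E[\Omega X]\ge\sum_{n,k,a}\E[\Omega Y_{n,k,a}]
\ge\sum_{n,k,a}\frac{\sqrt n}{K}\E[\xi_{n,k}Y_{n,k,a}].
\]
There are $H/n$ blocks at scale $n$. By \eqref{eq:block} and \eqref{eq:tails},
\[
\frac{3K}{\delta^2H}\E[\Omega X]
\ge\frac12\sum_{n\in\mathcal D_H}n^{3/2}(S_{6n}-S_{12n})-108\delta\Lambda .
\]
The terms of $\Sigma$ with $n>H$ add up to at most
$\sum_{a>H}\sqrt a\,S_a\le\Lambda/168\le\Sigma/4$, by \eqref{eq:tails}. Also,
$\sum_{n\in\mathcal D}n^{3/2}S_{12n}\le2^{-3/2}\Sigma$. The right-hand side is
therefore at least $\Sigma/6-108\delta\Lambda\ge\Lambda/504$. Since
$\E\Omega^2=H$, Cauchy--Schwarz gives
\begin{equation}
\label{eq:variance}
\E X^2\ge c\Lambda^2H .
\end{equation}

\emph{Step 6: From variance to absolute deviation.}
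The vector $\Delta_{t+1}$ is zero unless $t\in[H,2H)$. For such $t$, changing
$\omega_{t+1}$ by $\lambda$ changes one $\xi_{n,k}$ at each scale, by at most
$K|\lambda|/\sqrt n$. That variable enters $R_s$ in $n$ rounds. By \eqref{eq:snell},
a change of at most $\beta f_n$ in $R_s$ changes $V_{t+1}$ by at most
$\beta P^{s-t-1}f_n$. Since $f_n\le P^{n-1}\one$ and
$e_t\le\sum_{a\ge1}A^a\bar w$,
\[
\ip{P^{s-t-1}f_n}{Ae_t}\le\bar S_n .
\]
Thus $\ip{\Delta_{t+1}}{Ae_t}$ is a Lipschitz function of $\omega_{t+1}$, with
constant at most $K\sum_n\sqrt n\,\bar S_n\le4K\Lambda$.

A centered $\beta$-Lipschitz function of a standard normal variable has moment
generating function at most $e^{\lambda^2\beta^2/2}$
\cite[Thm.~5.5]{boucheron2013}. Applying this conditionally to each of the $H$
increments gives $\E e^{\lambda X}\le e^{8\lambda^2K^2\Lambda^2H}$ for all real
$\lambda$. Hence $\E X^4\le C\Lambda^4H^2$. By H\"older's inequality and
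\eqref{eq:variance},
\[
\E|X|\ge\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}\ge c\Lambda\sqrt H .
\]
This proves \eqref{eq:goal}. The expected regret is at least
$cLb\Lambda\sqrt{T/(26b)}$, which has order $L\Lambda\sqrt{T\log N}$. The resolvent
form follows from \eqref{eq:resolvent}.
\end{proof}

\end{document}
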